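# Replacing the accuracy under the uniform distribution: a conditionally tight $1/\sqrt n$ bound for unary Horn clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock showed that building a set of Horn clauses of unrestricted size becomes hard when the accuracy is constrained, or replaced by a Receiver Operating Characteristic (ROC) requirement or by the product of the by-class accuracies. His distributions are supported on an exponentially small fraction of the possible examples. We determine how much of this hardness survives under the uniform distribution on $n$ unary predicates, when the learner receives all $2^n$ labels.

First, every point of the ROC convex hull can be matched by one set of clauses, found in time polynomial in the input. The loss in the true and false positive masses is at most $(\frac13\sqrt{2/\pi}+o(1))/\sqrt n$, and an example shows that this constant is optimal.

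Second, assume that NP has no randomized subexponential-time algorithms. Then the order $1/\sqrt n$ cannot be improved, even in quasi-polynomial time, and even if a set of clauses is promised to meet the requirement exactly. This holds with balanced classes, for every fixed interior ROC point above the diagonal, every fixed recall constraint in $(0,1)$, and every fixed product threshold in $(1/4,1)$. The accuracy alone can be optimized exactly in polynomial time.

## 1. Introduction

The accuracy of a classifier merges two kinds of mistakes whose consequences may be very different. It is therefore common to bound one kind separately, or to compare classifiers in ROC space [16]. Nock [14] studied the computational price of doing so in Inductive Logic Programming (ILP). He proved that several such criteria are hard to optimize over function-free Horn clauses, even with unary predicates and any number of clauses.

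His reductions use one predicate for each vertex of a graph, and put carefully chosen weights on $O(n^2)$ of the $2^n$ possible examples. Much stronger inapproximability results for the underlying graph problems have since been obtained, notably by Khot [10] and, under the Small Set Expansion Hypothesis, by Manurangsi [13]. Encoded in the same way, they give constant gaps, but still on samples of exponentially small density. They leave open whether the difficulty belongs to the criteria or to the choice of the distribution.

We take this choice away from the adversary. The distribution is uniform, and the learner sees the whole truth table of the target. Hardness results with a truth table as input are known for minimizing the size of a formula [1], but here size is free. The accuracy is then easy to optimize: exactly from the table by a minimum cut [15], and approximately from random examples by the algorithm of Lange and Vasilyan [12]. We know of no earlier computational lower bound for Nock's criteria in this setting.

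We first show that constant gaps disappear. A random choice between classifiers reaches any point of their ROC convex hull [16]. Replacing the coin by a hash of the example makes the choice deterministic [4], but in general destroys the Horn form. We replace the coin by a lexicographic comparison, which preserves the Horn form and loses $O(1/\sqrt n)$. We also find the best leading constant for this loss.

Our main result is a lower bound of the same order, under the hypothesis that NP has no randomized subexponential-time algorithms. To lose only a constant factor, a hard instance must be spread over a constant fraction of the cube, whose order relation we cannot choose. We represent vertices by the terms of a random monotone DNF, and connect them by chains of overlapping terms. A second block of variables then penalizes every classifier that mixes several solutions.

Random DNFs of this kind are due to Talagrand [17]. Their use to address a second block of variables is familiar from query lower bounds for monotonicity testing; see [3]. We also use an isoperimetric argument of Ding and Mossel [5], and the hardness comes from Khot's quasi-random PCP [10].

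Sections 2 and 3 give the setting, the criteria and the tools. Section 4 states the results. Appendix A builds the reduction, Appendix B completes the negative results, and Appendix C treats the algorithm and the extremal example.

## 2. Horn programs and the uniform distribution

We use the fragment of ILP in which the reductions of [14] take place. There are $n$ unary predicates, and a clause has the form
$$Q(X)\leftarrow\bigwedge_{i\in T}P_i(X),\qquad T\subseteq\{1,\dots,n\}.$$
An example is a point $x\in\{0,1\}^n$, identified with the set of predicates it satisfies. The clause covers $x$ when $T\subseteq x$. A *program* is any set of clauses, and it accepts the examples covered by at least one of them.

An *upset* is a subset of the cube closed under taking supersets, and a *downset* is the complement of an upset. The sets accepted by programs are exactly the upsets: use one clause for each minimal element. We identify a program with its upset.

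We write $\mu$ for the uniform measure on whichever cube is under discussion. The target is an arbitrary set $c\subseteq\{0,1\}^n$, given by its truth table, so polynomial time means time $2^{O(n)}$. For a program $h$, put
$$TP(h)=\mu(h\cap c),\qquad FP(h)=\mu(h\setminus c).$$
The target is *balanced* if $\mu(c)=1/2$. Its true and false positive rates are then $TPR=2TP$ and $FPR=2FP$, and the error is $(1-TPR+FPR)/2$.

A *mixture* is a probability distribution over programs. Its values $TP$ and $FP$ are expectations, so mixtures describe the ROC convex hull.

Maximizing the accuracy means finding an upset of maximum weight, with weight $+1$ on $c$ and $-1$ elsewhere. This is a maximum closure problem, solvable in time $2^{O(n)}$ [15].

## 3. Replacement criteria and proof tools

We consider the three kinds of problems of [14], for balanced targets and with an additive tolerance $\varepsilon$. The parameters $\zeta,\alpha,\beta,\gamma$ are fixed algebraic numbers in $(0,1)$.

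### 3.1. Constraining the accuracy

We use the recall constraint, the fifth of [14]. On balanced targets it is also the second, after rescaling $\zeta$.

**Problem 1.** Return a program with $TPR\ge1-\zeta$ whose error is within $\varepsilon$ of the smallest error of such a program.

### 3.2. Using an ROC requirement

**Problem 2.** If some program has $FPR\le\alpha$ and $TPR\ge\beta$, return one with $FPR\le\alpha+\varepsilon$ and $TPR\ge\beta-\varepsilon$.

### 3.3. Using a single criterion

**Problem 3.** If some program has $(1-FPR)\,TPR\ge\gamma$, return one with $(1-FPR)\,TPR\ge\gamma-\varepsilon$.

### 3.4. Tools

The negative results assume the following, where $s$ denotes the input length:
$$\mathrm{NP}\not\subseteq\bigcap_{\epsilon>0}\mathrm{BPTIME}\big(2^{s^\epsilon}\big).\tag{H}$$

For a list of tuples or subsets of a vertex set $V$, let $\operatorname{hit}(S)$ be the fraction of its members that meet $S\subseteq V$. We use five published results.

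**F1** (Khot [10]). For every $\epsilon>0$ there are constants $d$ and $0<\rho_0<\rho_1\le1$, and a randomized reduction with the following properties. It takes time $2^{O(s^\epsilon)}$ on a formula of size $s$. It outputs a set $V$ and a list of $d$-tuples, such that each entry of a random tuple is uniform on $V$. With probability at least $9/10$:

- if the formula is satisfiable, some $S$ of size $|V|/2$ has $\operatorname{hit}(S)\le\rho_0$;
- otherwise, every $S$ of size $|V|/2$ has $\operatorname{hit}(S)\ge\rho_1$.

In Khot's formulation, $V$ is the set of proof positions and the tuples are the queries. The complement of $S$ contains at least a fraction $(1-O(1/d))2^{1-d}$ of the queries in the first case, and at most $2^{-d}+2^{-20d}$ in the second.

**F2** (Harris [8]). Two downsets $X,Y$ satisfy $\mu(X\cap Y)\ge\mu(X)\mu(Y)$. The inequality is reversed for a downset and an upset.

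**F3** (Goldreich et al. [7]). If $X\subseteq\{0,1\}^k$ differs from every downset in at least $t2^k$ points, then at least $t2^{k-1}$ cube edges $a<a'$ have $a\notin X$ and $a'\in X$.

**F4** (Kruskal [11], Katona [9]). Order the points of a given Hamming weight by decreasing binary value. Among families of a given size, an initial segment has the smallest upper shadow at each higher weight. A final segment has the smallest lower shadow at each lower weight.

**F5** (Bollobás and Thomason [2]). Let $u_j$ be the density of an upset among the points of weight $j$. Then $u_j$ is nondecreasing, and $1-u_j\le(1-u_t)^{j/t}$ for $1\le t\le j$.

## 4. Results

Put $C_0=\frac13\sqrt{2/\pi}\approx0.266$.

### 4.1. Programs against mixtures

On an arbitrary distribution, mixtures can be much better than programs. With one positive example below one negative example, a mixture reaches $(FPR,TPR)=(1/2,1/2)$, whereas every program has $TPR=0$ or $FPR=1$. Under the uniform distribution the advantage of mixtures vanishes as $n$ grows.

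**Theorem 1.** *There are numbers $\varepsilon_n=(C_0+o(1))/\sqrt n$ and a deterministic algorithm, running in time $2^{O(n)}$, with the following property under the uniform distribution. Given any target, it outputs a list of programs such that, for every mixture $\mathcal M$, some listed $h$ satisfies*
$$FP(h)\le FP(\mathcal M)+\varepsilon_n,\qquad TP(h)\ge TP(\mathcal M)-\varepsilon_n.$$

**Theorem 2.** *Let $n$ be odd and $c=\{x:|x|<n/2\}$. Under the uniform distribution, a mixture has $FP=TP=1/6$. If a program has $FP\le1/6+\varepsilon$ and $TP\ge1/6-\varepsilon$, then $\varepsilon\ge(C_0-o(1))/\sqrt n$.*

The constant comes from the maximum, $2/3$, of the Takagi function. The connection between this function and F4 is due to Frankl, Matsumoto, Ruzsa and Tokushige [6].

### 4.2. The gap theorem

Theorem 2 compares programs with mixtures. It does not prevent an algorithm from coming much closer to the best *program*. Our main result does.

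**Theorem 3.** *Assume* (H). *Fix algebraic numbers $0<\alpha<\beta<1$ and an integer $A\ge1$. There are constants $C_1,\xi>0$ such that no bounded-error randomized algorithm running in time $2^{O(n^A)}$ distinguishes the following cases, for balanced targets under the uniform distribution.*

- **Yes:** *some program has $FPR\le\alpha$ and $TPR\ge\beta$.*
- **No:** *every program has $TPR-FPR\le\beta-\alpha+1/\sqrt n$, and every program with $TPR\ge\beta-\xi$ has*
$$TPR-FPR\le\beta-\alpha-C_1/\sqrt n.$$

### 4.3. The three criteria

**Theorem 4.** *Consider balanced targets under the uniform distribution. Fix $0<\zeta<1$ in Problem 1, $0<\alpha<\beta<1$ in Problem 2, and $1/4<\gamma<1$ in Problem 3. For each problem:*

(i) *tolerance $O(1/\sqrt n)$ is achievable in deterministic time $2^{O(n)}$;*

(ii) *under* (H), *for every $A\ge1$ there is $C>0$ such that tolerance $C/\sqrt n$ is not achievable in randomized time $2^{O(n^A)}$.*

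The ranges in Problems 2 and 3 cannot be enlarged, except possibly to their boundaries. If $\alpha>\beta$ or $\gamma<1/4$, a mixture of the two constant programs meets the requirement with room to spare. Theorem 1 then solves the problem with tolerance zero for all large $n$. In particular, the small values of $\gamma$ for which hardness is proved in [14] become easy under the uniform distribution.

### 4.4. Beyond truth tables and ILP

Only the monotonicity of the hypothesis matters in these proofs. They apply equally to monotone DNF and to monotone circuits of unrestricted size.

A truth table also suffices to simulate uniform examples and membership queries. Theorem 4(ii) therefore holds, under (H), for learners that use these oracles and return a monotone hypothesis.

## 5. Conclusion

Under (H), the three kinds of hardness found in [14] extend to the uniform distribution with a gap of order $1/\sqrt n$. Unconditionally, any gap of larger order can be resolved in polynomial time.

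The leading constant is exact for the comparison with mixtures. For the computational problem, only the order is determined. We have not treated the precision, error-balance and size constraints of [14], nor the boundary cases $\alpha=\beta$ and $\gamma=1/4$. We also do not know whether (H) can be weakened to $\mathrm P\ne\mathrm{NP}$ for deterministic polynomial-time algorithms.

## Appendix A. The global reduction

Fix $\epsilon$ and the constants of F1, taking $\rho_0,\rho_1$ rational. Put $N=|V|$ and $L=\lceil\log_2N\rceil$. Instances with bounded $N$ can be solved exhaustively, so we assume that $N$ is large. Asymptotic notation refers to $N\to\infty$ with all constants fixed.

### A.1. A sparse hypergraph

Set $g=\rho_1-\rho_0$, $\rho=\rho_0+g/4$ and $\delta=g/(32d)$. Note that $\rho+10\delta\le1$.

Sample $NL$ tuples independently. Regard them as a multiset $E$ of nonempty edges of size at most $d$. With probability $1-o(1)$, two things hold. First, every value $\operatorname{hit}(S)$ changes by at most $g/4$, by Hoeffding's inequality and a union bound over $2^N$ sets. Second, every vertex lies in at most $L^2$ edges, since a given vertex fails with probability at most $(3d/L)^{L^2}$.

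In the original list, adding $6\delta N$ vertices to a set raises its hit fraction by at most $6\delta d$. As $g/2-6\delta d\ge10\delta$, the two cases become:

- **Yes:** some $S$ with $|S|=N/2$ has $\operatorname{hit}(S)\le\rho$.
- **No:** every $S$ with $|S|\ge(1/2-6\delta)N$ has $\operatorname{hit}(S)\ge\rho+10\delta$.

### A.2. The cost of cutting a cell

For a set $T$ of variables, let $[T]=\{a\in\{0,1\}^k:a\supseteq T\}$. The next lemma is a special case of the argument of Ding and Mossel [5].

**Lemma 5.** *Let $B$ be a downset of the subcube $[T]$, and let $U$ be an upset. Let $\partial(B,U)$ be $2^{-k}$ times the number of cube edges between $B\setminus U$ and $B\cap U$. Then*
$$\partial(B,U)\ge\frac{\mu(B\cap U)\,\mu(B\setminus U)}{4\mu([T])}.$$

**Proof.** Work in $[T]$, with its uniform measure $\mu'$. Put $X=B\cap U$ and $Y=B\setminus U$, so that $Y$ is a downset. Let $X'$ be a downset closest to $X$, at distance $t$. Since $X\cap Y=\emptyset$, F2 gives
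$$t\ge\mu'(X'\cap Y)\ge(\mu'(X)-t)\mu'(Y).$$
Hence $t\ge\mu'(X)\mu'(Y)/2$. An edge counted by F3 has its upper end in $X$, so its lower end is in $B$, and thus in $Y$. Applying F3 and rescaling gives the result. □

### A.3. Placing the hypergraph in a small cube

For a function $\psi$ on a cube, write $\psi(U)=\mathbb E[\psi1_U]$.

**Lemma 6.** *There is $\kappa_0>0$, depending only on $d$ and $\delta$, such that the following holds for every fixed rational $\lambda\in(0,1]$. In randomized time $2^{O(L^3)}$ one can construct $k=\Theta(L^3)$, a number $\kappa\in[\kappa_0,1]$, an upset $K\subseteq\{0,1\}^k$, and an integer-valued function $\psi$ supported on $K$, with these properties holding with probability at least $0.98$.*

(a) *$\max|\psi|=O(L^{14})$, and $\psi(U)\le0$ for every upset $U$.*

(b) *In the Yes case, some upset $U\subseteq K$ has $|\mu(U)-\kappa/2|\le\delta\kappa$ and $\psi(U)\ge-\lambda(\rho+\delta)$.*

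(c) *In the No case, every upset $U$ with $\mu(U\cap K)\ge(1/2-4\delta)\kappa$ has $\psi(U)\le-\lambda(\rho+7\delta)$.*

**Proof.** Choose a constant integer $w_0$ with $2^{-w_0}\le\delta/(750d)$, and set
$$w=L+w_0,\quad \kappa=N2^{-w},\quad \ell=w+\lceil3\log_2L\rceil,\quad k=\ell^3,\quad \omega=2^{-\ell-d-1}.$$
With $\kappa_0=2^{-w_0-1}$ we have $\kappa_0\le\kappa\le2^{-w_0}$. Both $N\omega$ and $2^w\omega$ are $\Theta(L^{-3})$.

*Terms.* Arrange the $k$ variables in $\ell$ columns of size $\ell^2$. For each $o\in V\cup E$, independently choose a word $R_o$ consisting of one uniformly random variable from each column. Let $\operatorname{last}(v)$ be the variable of $R_v$ in column $\ell$. A vertex $v$ *owns* the following terms.

- Its *anchor* $A_v$ consists of the first $w$ variables of $R_v$.
- For each edge $e\ni v$ and each $0\le j<\ell$, the term $W_{e,v,j}$ follows $R_e$ in the first $j$ columns and $R_v$ in the others. We call it a term *of $e$*. It contains $\operatorname{last}(v)$.

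Terms with different indices count as different terms. The sequence $A_v,W_{e,v,0},\dots,W_{e,v,\ell-1}$ is the *wire* from $v$ to $e$. In the sum $\sum_T2^{-|T|}$, the anchors contribute $\kappa$, and the other terms contribute at most $dNL\ell\,2^{-\ell}=O(1/L)$.

Let $\operatorname{own}(a)$ be the set of owners of the terms contained in $a$. Put $K=\{a:\operatorname{own}(a)\ne\emptyset\}$, so that $\mu(K)\le\kappa+o(1)$. The *cell* of a term $T$ owned by $v$ is
$$B_T=\{a\in[T]:\operatorname{own}(a)=\{v\}\}.$$
It is a downset of $[T]$. Cells with different owners are disjoint.

For an edge $e$, let $Z_e=\bigcup_{v\in e}W_{e,v,\ell-1}$. Its *junction* $J_e$ consists of the points of $[Z_e]$ that contain only terms of $e$. On $J_e$ we have $\operatorname{own}(a)=e$. The junctions are disjoint, and their total measure is $O(1/L)$.

*Accidental overlaps.* Suppose $R$ has at most two variables per column and is independent of the words defining a term $T$. Then
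$$\mathbb E\,2^{-|T\setminus R|}\le2^{-|T|}(1+2/\ell^2)^\ell.\tag{1}$$
The sum of these expectations over any collection of such terms is at most $2\kappa$.

Call $e$ *good* if the following hold.

1. The variables $\operatorname{last}(v)$, for $v\in e$, are distinct.
2. For each $v\in e$, we have $\sum2^{-|T\setminus(R_e\cup R_v)|}\le1/2$, the sum being over the terms that are neither owned by $v$ nor terms of $e$.
3. We have $\sum2^{-|T\setminus Z_e|}\le1/2$, the sum being over the terms that are not terms of $e$.

By (1), each sum in condition 2 has expectation at most $2\kappa$. The sum in condition 3 has expectation at most $4\kappa$: the first $\ell-1$ columns of $Z_e$ depend only on $R_e$, and the last column costs at most a factor 2. So $e$ fails to be good with probability at most $d^2/\ell^2+4d\kappa+8\kappa\le13d\kappa$.

Applying (1) with $R=A_v$ also gives $\mathbb E\,\mu([A_v]\setminus B_{A_v})\le2\kappa\,2^{-w}$. By Markov's inequality, with probability at least $1-15d\kappa/\delta\ge0.98$,
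$$\text{at most }\delta|E|\text{ edges are not good},\qquad\sum_v\mu(B_{A_v})\ge(1-\delta)\kappa.\tag{2}$$
Assume this from now on.

If $e$ is good and $T,T'$ are consecutive terms on the wire from $v$ to $e$, then
$$\mu(B_T\cap B_{T'})\ge\omega,\qquad\mu(J_e)\ge\omega.\tag{3}$$
For the first bound, require $a$ to contain $T\cup T'$ and to omit $\operatorname{last}(v')$ for all $v'\in e\setminus\{v\}$. This has probability at least $2^{-\ell-1}2^{-(d-1)}=2\omega$, and it excludes every term of $e$ with another owner. By condition 2, the remaining terms with other owners are all absent with conditional probability at least $1/2$. The second bound follows from condition 3 and $|Z_e|\le\ell-1+d$.

*Weights.* For $a\in B_T$, let $\psi_T(a)$ be the number of upper neighbours of $a$ in $B_T$ minus the number of its lower neighbours in $B_T$. Put $\psi_T=0$ elsewhere. Summing over the cube edges inside $B_T$ shows that $\psi_T(U)=-\partial(B_T,U)$ for every upset $U$. Define
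$$\psi=L^8\sum_T\psi_T-\sum_{e\text{ good}}\left\lceil\frac{\lambda}{|E|\,\mu(J_e)}\right\rceil1_{J_e}.$$

*Proof of* (a). Both parts of $\psi(U)$ are nonpositive. A point lies in at most $1+L^2\ell$ cells, and $|\psi_T|\le k$. The junction coefficients are $O(L^2)$ by (3). Thus $\max|\psi|=O(L^{14})$.

*Proof of* (b). Take $S$ from the Yes case, and let $U=\{a:\operatorname{own}(a)\cap S\ne\emptyset\}$. A union bound gives $\mu(U)\le\kappa/2+o(1)$, and (2) gives $\mu(U)\ge(1/2-\delta)\kappa$. The upset $U$ cuts no cell. It contains $J_e$ if $e$ meets $S$, and avoids $J_e$ otherwise. Hence $\psi(U)\ge-\lambda\rho-O(1/L)$.

*Proof of* (c). We may assume $\psi(U)\ge-1$, so that $\sum_T\partial(B_T,U)\le L^{-8}$. Call $T$ *live* if $\mu(B_T)\ge\omega$, and *on* if more than half of $B_T$ lies in $U$. Put
$$m_T=\min\{\mu(B_T\cap U),\mu(B_T\setminus U)\}.$$
For a live term, Lemma 5 gives $\partial(B_T,U)\ge m_T\,\omega2^w/8$. Therefore
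$$\sum_{T\text{ live}}m_T=O(L^{-5}).\tag{4}$$

Let $S$ be the set of vertices whose anchors are live and on. The anchor cells that are not live have total measure at most $N\omega=o(1)$. By (4), the live anchor cells of vertices outside $S$ contribute $o(1)$ to $\mu(U)$. By (2), the part of $K$ outside all anchor cells has measure at most $\delta\kappa+o(1)$. Thus
$$\mu(U\cap K)\le|S|2^{-w}+\delta\kappa+o(1).$$
It follows that $|S|\ge(1/2-6\delta)N$, and so $\operatorname{hit}(S)\ge\rho+10\delta$.

Call a live term *split* if $m_T\ge\delta\omega$. By (4) there are $O(N/L^2)$ split terms. Each lies on wires to at most $L^2$ edges, so only $O(N)=o(|E|)$ edges have a split term on one of their wires. Consequently, at least $(\rho+8\delta)|E|$ edges are good, meet $S$, and have no split term on their wires.

Fix such an edge $e$, and a vertex $v\in e\cap S$. By (3), all terms on the wire from $v$ to $e$ are live. The first is on. If an on term were followed by a term that is not on, their cells would overlap in measure less than $2\delta\omega$, contrary to (3). Hence the final term $T$ is on, and $\mu(B_T\setminus U)<\delta\omega$.

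Deleting the variables $\operatorname{last}(v')$, for $v'\in e\setminus\{v\}$, maps $J_e$ injectively into $B_T$. Since $U$ is an upset, it maps $J_e\setminus U$ into $B_T\setminus U$. So $\mu(J_e\setminus U)<\delta\omega\le\delta\mu(J_e)$. Summing over these edges,
$$\psi(U)\le-\lambda(1-\delta)(\rho+8\delta)\le-\lambda(\rho+7\delta).\qquad\square$$

## Appendix B. Proofs of the negative results

### B.1. The cost of mixing

The next lemma lets us turn the weights $\psi$ into labels, while charging a classifier for accepting only part of the examples that share an address.

**Lemma 7.** *There is an absolute constant $C_2>0$ such that the following holds for large $m$. Let $t$ be an integer with $|t-m/2|\le\sqrt m$. Put $D=\{z\in\{0,1\}^m:|z|\le t\}$ and $b=2\mu(D)-1$. Every upset $u$ of measure $\theta$ satisfies*
$$\mu(u\cap D)-\mu(u\setminus D)\le b\theta-C_2\,\theta(1-\theta)/\sqrt m.$$

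**Proof.** Let $u_-$ and $u_+$ be the densities of $u$ in $D$ and in its complement. The left side equals
$$b\theta-2\mu(D)(1-\mu(D))(u_+-u_-),$$
and $\mu(D)$ is bounded away from 0 and 1.

With the level densities of F5, we have $u_-\le u_t\le u_+$. Take $j=t+\lceil\sqrt m\rceil\le2t$. By F5 and the inequality $(1-y)^x\le1-xy$ for $x,y\in[0,1]$,
$$u_j-u_t\ge u_t(1-u_t)/\sqrt m.$$
The levels from $j$ upwards have measure bounded below by a positive constant. Hence $u_t(1-u_t)\le O(\sqrt m)(u_+-u_-)$. Both $\theta$ and $u_t$ lie in $[u_-,u_+]$, so
$$\theta(1-\theta)\le u_t(1-u_t)+(u_+-u_-)\le O(\sqrt m)(u_+-u_-).\qquad\square$$

### B.2. Proof of Theorem 3

Put $M=(\alpha+\beta)/2$, $\Delta=(\beta-\alpha)/2$ and $\operatorname{adv}(h)=TP(h)-FP(h)$. For a balanced target,
$$TPR=\mu(h)+\operatorname{adv}(h),\qquad FPR=\mu(h)-\operatorname{adv}(h).\tag{5}$$

*Parameters.* Apply Lemma 6 with a fixed $\lambda\le C_2\delta^2\kappa_0/2$. Choose a constant integer $r$ with $2^{1-r}<\min(\alpha,1-\beta)$, and put $\nu=2^{-2r}$. Let $m$ be the least odd integer at least $L^{43}$, and set
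$$n=2r+k+m,\qquad\pi_m=2^{-m}\binom m{(m-1)/2},\qquad\eta=2\pi_m\nu\lambda.$$
We have $\pi_m\le1/\sqrt m$, $\eta=\Theta(1/\sqrt n)$ and $2\eta\le1/\sqrt n$.

*Regions.* Write an example as $(p,a,z)\in\{0,1\}^{2r}\times\{0,1\}^k\times\{0,1\}^m$. We call $(p,a)$ its *address*. The examples with a given address form a *fibre*. The *bias* of a fibre is its fraction of positives minus its fraction of negatives.

Let $p^*=1^r0^r$, and call $\{p^*\}\times K$ the *core*. The addresses with $p\supsetneq p^*$ form an upset $F_{\min}$ of measure at most $2^{-r}$. Those with $p\not\subseteq p^*$ form a larger upset $F_{\max}$, of measure $1-2^{-r}$, disjoint from the core.

Between two nested upsets there are upsets of every intermediate cardinality: add the missing points in order of decreasing weight. Choose upsets $F_{\min}\subseteq F\subseteq F'\subseteq F_{\max}$ with
$$\mu(F)=M-(\tfrac12+\delta)\nu\kappa,\qquad\mu(F')=M-(\tfrac12-\delta)\nu\kappa,$$
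rounded respectively down and up to multiples of $2^{-2r-k}$. Let $G$ consist of the addresses outside $F'$ and the core.

*Labels.* In every fibre, the positives will form a downset.

- At a core address $(p^*,a)$, the point $z$ is positive iff $|z|\le(m-1)/2+\psi(a)$. The levels within distance $|\psi(a)|$ of the middle have measure $\pi_m(1+O(\psi(a)^2/m))$. Since $|\psi|^3/m=O(1/L)$, the bias is $2\pi_m(\psi(a)+O(1/L))$.
- On $F'\setminus F$, the point $z$ is positive iff $|z|<m/2$. The bias is zero.
- On $F$, spread positives as evenly as possible among the fibres, so that
$$\operatorname{adv}(F\times\{0,1\}^m)=\Delta+(\rho+3\delta)\eta+O(2^{-n}).$$
- On $G$, spread positives as evenly as possible, so that the target is exactly balanced.

The last two steps require biases $(\Delta+o(1))/\mu(F)$ and $-(\Delta+o(1))/\mu(G)$. These lie in $(-1,1)$, because
$$\mu(F)\ge\Delta+\alpha-\nu,\qquad\mu(G)\ge\Delta+(1-\beta)-\nu.$$
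Every fibre of $F$ has bias at least $\Delta/2$, and every fibre of $G$ has bias at most $-\Delta/2$.

*The Yes case.* Take $U$ from Lemma 6(b). There is an upset $F''$ between $F$ and $F'$ with $|\mu(F'')+\nu\mu(U)-M|\le2^{-k}$. Since $F''\supseteq F_{\min}$, the set
$$h=\big(F''\cup(\{p^*\}\times U)\big)\times\{0,1\}^m$$
is an upset. It satisfies
$$\operatorname{adv}(h)\ge\Delta+(\rho+3\delta)\eta-(\rho+\delta)\eta-o(\eta)=\Delta+(2\delta-o(1))\eta.$$
As $2^{-k}=o(\eta)$, (5) gives $TPR\ge\beta$ and $FPR\le\alpha$.

*The No case.* Let $h$ be any program, and let $\theta(p,a)$ be its density in the fibre at $(p,a)$. This is a nondecreasing function of the address. Write $\theta^*(a)=\theta(p^*,a)$, and put
$$X=\mathbb E_{p,a}[(1-\theta)1_F+\theta1_G],\qquad Y=\mathbb E_a[\theta^*(1-\theta^*)1_K].$$
By F2, a fibre of bias $b$ contributes at most $b\theta$ to the average defining $\operatorname{adv}(h)$. On the core we use the stronger Lemma 7, which applies because $\max|\psi|=o(\sqrt m)$. This gives
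$$\operatorname{adv}(h)\le\Delta+(\rho+3\delta+o(1))\eta-\frac\Delta2X-\frac{C_2\nu}{\sqrt m}Y+\frac\eta\lambda\,\mathbb E_a[\psi\theta^*].\tag{6}$$
The sets $U_t=\{a:\theta^*(a)\ge t\}$ are upsets, so $\mathbb E_a[\psi\theta^*]=\int_0^1\psi(U_t)\,dt\le0$. In particular,
$$\operatorname{adv}(h)\le\Delta+\eta.\tag{7}$$
This proves the first assertion of the No case.

Put $\xi=\delta\nu\kappa_0/2$. Suppose, for a contradiction, that $TPR\ge\beta-\xi$ and $\operatorname{adv}(h)>\Delta-\delta\eta$. Then each of the terms involving $X$ and $Y$ in (6) has magnitude at most $\eta$. Hence
$$X=o(1),\qquad Y\le2\lambda/C_2\le\delta^2\kappa.$$
By (5) and (7), $\mu(h)\ge M-\xi-\eta\ge M-\delta\nu\kappa$. On the other hand,
$$\mu(h)\le\mu(F')+X+\nu\,\mathbb E_a[\theta^*1_K].$$
Therefore $\mathbb E_a[\theta^*1_K]\ge(1/2-3\delta)\kappa$.

The points with $\theta^*<1-\delta$ contribute at most $Y/\delta\le\delta\kappa$ to this expectation. Thus $\mu(U_t\cap K)\ge(1/2-4\delta)\kappa$ for every $t\le1-\delta$. Parts (a) and (c) of Lemma 6 now give
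$$\mathbb E_a[\psi\theta^*]\le-(1-\delta)\lambda(\rho+7\delta)\le-\lambda(\rho+6\delta).$$
Substituting in (6), we get $\operatorname{adv}(h)\le\Delta-(3\delta-o(1))\eta$, a contradiction.

So $TPR\ge\beta-\xi$ implies $TPR-FPR\le\beta-\alpha-2\delta\eta$. Choose $C_1>0$ with $2\delta\eta\ge C_1/\sqrt n$.

*Running time.* By (H), there is $\epsilon_0>0$ with $\mathrm{SAT}\notin\mathrm{BPTIME}(2^{s^{\epsilon_0}})$. Use $\epsilon=\epsilon_0/(50A)$ in F1. Then $n=O(L^{43})=O(s^{43\epsilon})$, and the table is written in time $2^{O(n)}$. The whole reduction fails with probability at most $0.12+o(1)$. A distinguisher running in time $2^{O(n^A)}$, repeated a constant number of times, would decide SAT with bounded error in time $2^{o(s^{\epsilon_0})}$. □

### B.3. Proof of Theorem 4(ii)

Run the supposed algorithm on an instance of Theorem 3, and evaluate its output on the table. We show that tolerance $C_1/(4\sqrt n)$ separates the two cases for large $n$.

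For Problem 1, take $\beta=1-\zeta$ and $\alpha=\beta/2$. The constrained optimum is at most $(1-\beta+\alpha)/2$ in the Yes case. In the No case, every feasible program exceeds this value by at least $C_1/(2\sqrt n)$.

For Problem 2, a valid answer in the Yes case has $TPR\ge\beta-\xi$ and $TPR-FPR\ge\beta-\alpha-C_1/(2\sqrt n)$. No such program exists in the No case.

For Problem 3, take $\beta=\sqrt\gamma>1/2$ and $\alpha=1-\beta$. The Yes case attains $\gamma$. In the No case, a program with $TPR\ge\beta-\xi$ satisfies
$$(1-FPR)\,TPR\le\left(\frac{1+TPR-FPR}2\right)^2\le\left(\beta-\frac{C_1}{2\sqrt n}\right)^2\le\gamma-\frac{C_1}{3\sqrt n}.$$
Every other program satisfies
$$(1-FPR)\,TPR\le(2\beta-TPR)\,TPR+\frac1{\sqrt n}\le\gamma-\xi^2+\frac1{\sqrt n}.\qquad\square$$

## Appendix C. The algorithm and the extremal example

### C.1. Lexicographic orders

For a permutation $\sigma$ of the variables, list the cube by decreasing binary value of $x_{\sigma(1)}\cdots x_{\sigma(n)}$. Every initial segment is an upset. Identify the list with $[0,1]$, giving each point an interval of length $2^{-n}$.

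Put $\chi_i=2x_i-1$. Given a function $F$ on the cube and $s\in[0,1]$, fix the variables $\sigma(1),\dots,\sigma(j-1)$ as they are at $s$. Let $F_j(s)$ be the mean of $F\chi_{\sigma(j)}$ on the resulting subcube. Integrating the Haar expansion $F=\mathbb EF+\sum_jF_j\chi_{\sigma(j)}$ gives
$$I_F(s):=\int_0^sF-s\,\mathbb EF=\sum_{j=1}^nF_j(s)\tau_j(s),\qquad\tau_j(s)=2^{1-j}\operatorname{dist}(2^{j-1}s,\mathbb Z).\tag{8}$$

We have $0\le\tau_j\le2^{-j}$, and $\sum_{j\ge1}\tau_j$ is the Takagi function. Since $\tau_1+\tau_2\le1/2$, grouping the terms in pairs bounds this sum by $\frac12(1+\frac14+\cdots)=\frac23$. Equality holds at $s=1/3$.

In this appendix, $r=\lceil2\log_2n\rceil$. Call $\sigma$ *short* if its entries after the first $r$ are in increasing order. There are at most $n^r=2^{o(n)}$ short permutations.

**Lemma 8.** *Let $K\subseteq\{0,1\}^n$ have measure $\kappa>0$. Let $\varphi$ be a function on the cube with mean zero, supported on $K$, whose values lie in an interval of length 1. For every $\theta\in[0,1]$, some initial segment $U$ for a short permutation satisfies*
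$$|\mu(K\cap U)-\theta\kappa|\le2^{-n},\qquad\mathbb E[\varphi1_U]\ge-(C_0+o(1))/\sqrt n.$$
*The $o(1)$ depends only on $n$.*

**Proof.** First choose $\sigma$ uniformly among all permutations. Norms below are with respect to this choice.

Let $M_j(F)=\max_s|F_j(s)|$. Given the first $j-1$ entries, $\sigma(j)$ is uniform among the remaining $n-j+1$ variables. Bessel's inequality on each of the $2^{j-1}$ subcubes gives
$$\|M_j(F)\|_2^2\le\frac{2^{j-1}\,\mathbb EF^2}{n-j+1}\le\frac{j2^j\kappa}n\qquad\text{for }F=1_K\text{ and }F=\varphi.\tag{9}$$

Choose $s^*$, depending on $\sigma$, with $\int_0^{s^*}1_K=\theta\kappa$. By (8), $\kappa|s^*-\theta|\le\sum_j2^{-j}M_j(1_K)$. Thus $\|s^*-\theta\|_2=O((\kappa n)^{-1/2})$.

The function $\varphi_j\tau_j$ is bounded by $2^{-j}M_j(\varphi)$. It is also $M_j(\varphi)$-Lipschitz, because $\tau_j$ vanishes wherever $\varphi_j$ jumps. Therefore
$$|I_\varphi(s^*)-I_\varphi(\theta)|\le\sum_jM_j(\varphi)\min\{|s^*-\theta|,2^{1-j}\}\le|s^*-\theta|^{1/4}\sum_j2^{3(1-j)/4}M_j(\varphi).$$
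By (9) and Cauchy–Schwarz, the expectation of the right side is
$$O\big((\kappa n)^{-1/8}\sqrt{\kappa/n}\big)=O(n^{-5/8}).$$

It remains to estimate $I_\varphi(\theta)$. Put $e_i=\mathbb E|\chi_1+\dots+\chi_i|/i$, so that $e_i\le1$ and $e_i\sim\sqrt{2/(\pi i)}$. Given the first $j-1$ entries of $\sigma$, the expectation of $\varphi_j(\theta)$ is the mean, on a fixed subcube, of $\varphi$ times the average of the free $\chi_i$. Subtracting a constant from $\varphi$ does not change this mean, and can make $|\varphi|\le1/2$. So the mean is at least $-e_{n-j+1}/2$. Treating the terms with $j>r$ by the trivial bound,
$$\mathbb E_\sigma I_\varphi(\theta)\ge-\frac12\sum_{j\le r}\tau_j(\theta)e_{n-j+1}-2^{-r}\ge-\frac{C_0+o(1)}{\sqrt n}.$$

Hence some $\sigma$ has $\int_0^{s^*}\varphi\ge-(C_0+o(1))/\sqrt n$. Sorting its entries after the first $r$ only rearranges points within blocks of measure $2^{-r}$. In the new order, the mass $\theta\kappa$ of $K$ is reached in the same block, so the integral of $\varphi$ changes by at most $2^{-r}$. Finally, round the endpoint to a multiple of $2^{-n}$. □

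### C.2. Proof of Theorem 1

For each pair $(p,q)$ of multiples of $2^{-n}$ in $[0,1]$, use linear programming to look for a nondecreasing function $y:\{0,1\}^n\to[0,1]$ with
$$\mathbb E[y(1-1_c)]\le p,\qquad\mathbb E[y1_c]\ge q.$$
If one is found, its level sets $\{y\ge t\}$, for $0<t\le1$, form a chain of at most $2^n+1$ upsets. List all programs $f\cup(g\cap U)$, where $f\subseteq g$ belong to this chain and $U$ is an initial segment for a short permutation. The total time is $2^{O(n)}$.

Given a mixture, round its $FP$ up to $p$ and its $TP$ down to $q$. Its acceptance probabilities show that the corresponding linear program is feasible. The point $(FP,TP)$ of the solution found lies in the convex hull of the points of its level sets. Increase $TP$ until the boundary of this polygon is reached. This gives level sets $f\subseteq g$ and $\theta\in[0,1]$ such that $(1-\theta)f+\theta g$ has $FP\le p$ and $TP\ge q$.

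If $f=g$ we are done. Otherwise put $K=g\setminus f$, $b=\mu(K\cap c)/\mu(K)$ and $\varphi=(1_c-b)1_K$. For $h=f\cup(g\cap U)$,
$$TP(h)=TP(f)+b\,\mu(K\cap U)+\mathbb E[\varphi1_U],$$
$$FP(h)=FP(f)+(1-b)\,\mu(K\cap U)-\mathbb E[\varphi1_U].$$
The mixture $(1-\theta)f+\theta g$ obeys the same formulas, with $\theta\mu(K)$ in place of $\mu(K\cap U)$ and without the last terms. Lemma 8 completes the proof. □

### C.3. Proof of Theorem 2

Accepting everything with probability $1/3$, and nothing otherwise, gives $FP=TP=1/6$. Let $h$ be as in the statement. We may assume $\varepsilon\le1/\sqrt n$. Write $n=2m+1$, with $n$ large enough that $r\le m$.

Use the identity permutation. Choose initial segments $U\subset U'$ whose measures $s$ and $s+2^{-r}$ are multiples of $2^{-r}$, such that the number of points of $h$ at level $m$ lies between those of $U$ and $U'$.

Both segments depend only on the first $r\le m$ variables. Thus each level of $U$ above $m$ is the upper shadow of its level $m$. Likewise, each level below $m$ of the complement of $U'$ is the lower shadow of its level $m$. By F4, $h$ has at least as many points as $U$ at each level above $m$, and at most as many as $U'$ at each level up to $m$. Consequently,
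$$FP(U)\le\tfrac16+\varepsilon,\qquad TP(U)\ge\tfrac16-\varepsilon-2^{-r}.\tag{10}$$

Let $F=1-2\cdot1_c$ be the majority function, so that $FP(U)-TP(U)=I_F(s)$. All coefficients $F_j(s)$ in (8) are nonnegative, since $F$ is nondecreasing. Hence $TP(U)\le FP(U)$, and (10) gives $s=1/3+o(1)$.

The coefficient $F_j(s)$ is the conditional probability that the variables other than $j$ are tied. By Stirling's formula, it equals $(1+o(1))\sqrt{2/(\pi n)}$, uniformly for $j\le r$. By the uniform convergence of the Takagi series,
$$2\varepsilon+2^{-r}\ge I_F(s)\ge(1-o(1))\sqrt{\frac2{\pi n}}\sum_{j\le r}\tau_j(s)=\frac{2C_0-o(1)}{\sqrt n}.\qquad\square$$

### C.4. Proof of Theorem 4(i)

On balanced targets, Theorem 1 loses at most $2\varepsilon_n$ in each rate. Searching the list therefore solves Problem 2 with tolerance $2\varepsilon_n$, and Problem 3 with tolerance $4\varepsilon_n$.

For Problem 1, mix an optimal feasible program with the program that accepts everything, giving the latter weight $t=2\varepsilon_n/\zeta$. For large $n$ we have $t\le1$. The mixture has $TPR\ge1-\zeta+2\varepsilon_n$, and its error exceeds the optimum by at most $t/2$. The listed program that matches it is feasible, and has error within $t/2+2\varepsilon_n=O(1/\sqrt n)$ of the optimum. Return the best feasible program of the list. □
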